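Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# When Splitting and Similarity Determine the Probability of Overfitting

On real data, the Vapnik–Chervonenkis bounds [1] exceed the probability of overfitting by many orders of magnitude. Vorontsov [2] attributed much of this loss to two properties of the set of algorithms, splitting and similarity, and raised the question of which finer properties govern overfitting. Exact values are now known for chains, lattices, threshold rules, and other special sets [2–5], while for general sets the combinatorial approach has given upper bounds [6]. In this paper, one formula, involving only splitting and similarity, is shown to approximate the probability of overfitting of empirical risk minimization over an arbitrary set of $N$ algorithms with binary losses. If the training set has length $\ell$, the test set is no shorter, and the error frequencies stay away from 0 and 1, then the error of the formula is $O(\ell^{-1/2}\ln^{5/2}(\ell N)\ln\ell)$. For a fixed proportion of training objects and $\ln\ell\le\ln N\le\ell^{1/5}$, no formula based on the same data can improve this worst-case error by more than a factor of order $\ln\ell$.

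We use the setting of [2]. A general sample $\mathbb X$ of $L$ objects is divided, uniformly at random, into a training set $X$ of length $\ell\ge3$ and a test set $\bar X$ of length $k=L-\ell\ge1$. An algorithm is identified with its error vector $a\in\{0,1\}^L$, and $A$ is a set of $N$ algorithms. Let $n(a,X)=\sum_{x\in X}a_x$ and $\nu(a,X)=n(a,X)/|X|$. A learning method $\mu$ selects $\mu(X)\in A$, and its probability of overfitting is

$$Q_\varepsilon=\mathrm P\big[\nu(\mu(X),\bar X)-\nu(\mu(X),X)\ge\varepsilon\big].$$

An empirical risk minimization method selects a minimizer of $n(a,X)$. Square brackets on their own denote the indicator of an event.

**Splitting and similarity.** The splitting of $A$ is the list of numbers $m_a=n(a,\mathbb X)$. The similarity of $A$ is the matrix of Hamming distances $\rho(a,b)$. Put

$$p=\frac\ell L,\qquad \ell_*=\frac{\ell k}{L},\qquad \sigma^2=\frac{\ell k}{L(L-1)},\qquad H=\ln(\ell N),\qquad \nu_*=\min_{a\in A}\frac{\min\{m_a,L-m_a\}}{L}.$$

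**Definition 1.** Let $(G_a)_{a\in A}$ be the centered Gaussian vector with covariances

$$\mathrm E\,G_aG_b=\sigma^2\left(\frac{m_a+m_b-\rho(a,b)}2-\frac{m_am_b}{L}\right).$$

The Gaussian probability of overfitting is

$$\widetilde Q_\varepsilon=\sum_{a\in A}\mathrm P\big[G_a\ge\varepsilon\ell_*\ \text{ and }\ G_a-G_b>p(m_a-m_b)\text{ for all }b\ne a\big].$$

Apart from $\ell$ and $k$, this quantity depends only on splitting and similarity. Like the formulas in [2], it refers to the whole general sample and is not computable from $X$ alone.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $A\subseteq\{0,1\}^L$ be any nonempty set, and let $\mu$ be any method, possibly randomized, such that $n(\mu(X),X)\le\min_{a\in A}n(a,X)+H$. Then*

$$\int_{-\infty}^{\infty}|Q_\varepsilon-\widetilde Q_\varepsilon|\,d\varepsilon\le C\,\frac{H^2\ln\ell}{\ell_*}.\tag{1}$$

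*If $\nu_*>0$, then also*

$$\sup_\varepsilon|Q_\varepsilon-\widetilde Q_\varepsilon|\le C\,\frac{H^{5/2}\ln\ell}{\sqrt{\nu_*\ell_*}}.\tag{2}$$

No margin, symmetry, or separation condition is imposed, and ties may be broken arbitrarily. The right-hand side of (1) also bounds the error in the expected overfitting. For a set of VC dimension $d\ge1$ one has $H=O(d\ln L)$.

The exponents 2 and 5/2 cannot be lowered, even by changing the formula.

**Theorem 2.** *Let $p=\ell/L\in(0,1)$ be fixed. There are $c,h_0>0$, depending only on $p$, such that for $h_0\le h\le\ell^{1/4}$ there exist two sets $A'$ and $A''$ with the following properties. They contain at most $e^h$ algorithms each, have the same splitting and similarity, and satisfy $\nu_*\ge1/3$. For any empirical risk minimization methods on them,*

$$\int_0^1|Q'_\varepsilon-Q''_\varepsilon|\,d\varepsilon\ge c\,\frac{h^2}{\ell},\qquad \sup_{0<\varepsilon<1}|Q'_\varepsilon-Q''_\varepsilon|\ge c\min\left\{1,\frac{h^{5/2}}{\sqrt\ell}\right\}.\tag{3}$$

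*If $h/\ell^{1/5}\to\infty$, one can require, in place of (3), that the supremum tend to 1.*

The two theorems locate the critical size of the set of algorithms.

**Corollary 1.** *Let $\ell\to\infty$ with $\ell/L$ fixed, and consider sets of at most $N$ algorithms with $\nu_*\ge1/3$. If $\ln N=o(\ell^{1/5}\ln^{-2/5}\ell)$, then splitting and similarity determine the probability of overfitting of empirical risk minimization up to $o(1)$, uniformly in $\varepsilon$. If $\ell^{-1/5}\ln N\to\infty$, then there are sets with the same splitting and similarity, and thresholds $\varepsilon$, for which $Q'_\varepsilon\to1$ and $Q''_\varepsilon\to0$.*

Since $C$ does not depend on $k$, independent sampling is covered as well.

**Corollary 2.** *Let $X$ consist of $\ell$ independent identically distributed objects, let $A$ be a finite set of algorithms with binary losses $a_x$, and put $\nu_a=\mathrm E\,a_x$. Then Theorem 1 holds for the deviation $\nu_{\mu(X)}-\nu(\mu(X),X)$, with $\ell_*$, $m_a/L$, and $pm_a$ replaced by $\ell$, $\nu_a$, and $\ell\nu_a$, and with $\mathrm E\,G_aG_b=\ell\operatorname{Cov}(a_x,b_x)$.*

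**Gaussian approximation.** For the maximum of $N$ standardized sums of bounded independent observations with arbitrary covariance, the optimal error $\ell^{-1/2}\ln^{3/2}N$ was recently obtained in [7]; see also [8, 9]. Such results describe the minimal training error. Overfitting also depends on which algorithm attains the minimum, and Theorem 2 shows that its exponent is different. The probability that the optimizer belongs to a given subset is approximated in [10] at the rate $\ell^{-1/4}$, up to logarithms, under a correlation gap between the subset and its complement. Algorithms that differ on only a few objects violate that condition. The disagreement between a fitted classifier and its Gaussian counterpart is studied in [11].

Our interpolation follows a scheme of Gao and Zhang [9]: soft selection of the optimum, two Gaussian integrations by parts, and a decomposition into convex cells. To this we add two estimates specific to binary losses (Lemmas 2 and 3), a bound for an individual cell (Lemma 4), and a return from soft to exact selection (Lemma 6).

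**Soft selection.** In Lemmas 1–6, $C$ denotes absolute constants, $|\cdot|$ is the Euclidean norm of a vector, and $H\le\ell_*/2$ is assumed. Note that $H>1$ and $\ell_*\le\sigma^2L\le2\ell_*$.

Let $E_0\subset\mathbb R^L$ be the subspace of vectors with zero sum. Define $\eta\in E_0$ by $\eta_x=p-[x\in X]$, and let $g$ be an independent standard Gaussian vector in $E_0$. For $y\in E_0$ put

$$Y_a=\langle y,a\rangle,\qquad S_a=Y_a-pm_a,\qquad d_{ab}=p\,|m_a-m_b|.$$

For $y=\eta$ we have $S_a=-n(a,X)$ and $Y_a=\ell_*(\nu(a,\bar X)-\nu(a,X))$. For $y=\sigma g$ the vector $(Y_a)$ is distributed as $(G_a)$, and $S_a$ almost surely has a unique maximizer. We must therefore compare the laws of $Y_{\hat a}$ in these two cases, where $\hat a$ nearly maximizes $S_a$.

**Definition 2.** An admissible model consists of a vector $y=\alpha_0\eta+\alpha_1\sigma g$, where $\alpha_0,\alpha_1\ge0$ and $\kappa=\alpha_0^2+\alpha_1^2\in[1/4,1]$, and of weights

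$$\pi_a(y)=\frac{\exp(\beta S_a+\omega_a)}{\sum_{b\in A}\exp(\beta S_b+\omega_b)},\qquad\beta=\frac1{60},$$

with nonrandom $\omega_a\in[-3H,3H]$. Bold letters $\mathbf a,\mathbf b,\dots$ denote algorithms drawn from $\pi(y)$, independently given $y$.

Call a vector $v$ short if $|\langle v,a\rangle|\le3$ for all $a\in\{0,1\}^L$. A shift by such a vector changes each weight by a factor between $e^{-6\beta}$ and $e^{6\beta}$. Hence, for short $v$ and any direction $w$,

$$\frac34\le\frac{(\pi_a\pi_b)(y+v)}{(\pi_a\pi_b)(y)}\le\frac54,\qquad \partial_w\pi_a=\beta\sum_b\pi_a\pi_b\langle w,a-b\rangle.\tag{4}$$

By Hoeffding's theorem [12], exponential moments of a sample sum without replacement do not exceed those with replacement. Apply this to the smaller of $X$ and $\bar X$, using $\min\{\ell,k\}\le2\sigma^2L$ and $e^z\le1+z+1.1z^2$ for $|z|\le2$. In every admissible model we obtain

$$\mathrm E\,e^{\langle y,c\rangle}\le e^{3\sigma^2|c|^2}\quad\text{for }\|c\|_\infty\le1.\tag{5}$$

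Consequently, for any $c\in\mathbb R^L$ and $z>0$,

$$\mathrm P\big[|\langle y,c\rangle|>C(\sigma|c|\sqrt z+\|c\|_\infty z)\big]\le2e^{-z}.\tag{6}$$

A swap vector is the difference $w=\mathbf 1_x-\mathbf 1_{x'}$ of two distinct coordinate vectors. The next lemma is a form of the zero-bias coupling [13].

**Lemma 1.** *For each swap vector $w$ there is a random short vector $v_w\in E_0$, constructed from $\eta$ independently of $g$, such that for smooth $F$*

$$\mathrm E\langle\eta,w\rangle F(\eta)=\sigma^2\,\mathrm E\,\partial_wF(\eta+v_w).$$

**Proof.** The variable $\langle\eta,w\rangle$ takes each of the values $\pm1$ with probability $\sigma^2$ and otherwise vanishes. Let $\eta^+$ have the law of $\eta$ given $x\notin X$, $x'\in X$. The left-hand side equals

$$\sigma^2\mathrm E\big(F(\eta^+)-F(\eta^+-w)\big)=\sigma^2\mathrm E\,\partial_wF(\eta^+-Tw),$$

where $T$ is independent and uniform on $[0,1]$. One can obtain $\eta^+$ from $\eta$ by at most two exchanges. If $x\in X$, exchange $x$ with a random test object. Then, if $x'\notin X$, exchange $x'$ with a random training object. Thus $v_w=\eta^+-\eta-Tw$ is short. ∎

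Together with Gaussian integration by parts, the lemma gives, for bounded $F$ with bounded derivatives,

$$\mathrm E\langle y,w\rangle F(y)=\sigma^2\big(\alpha_0^2\,\mathrm E\,\partial_wF(y+\alpha_0v_w)+\alpha_1^2\,\mathrm E\,\partial_wF(y)\big).\tag{7}$$

**Splitting of competing algorithms.** Uniform convergence shows that $d_{\mathbf{ab}}$ is at most of order $\sqrt{\ell_*H}$. For binary losses its mean is much smaller.

**Lemma 2.** *Let $q_a=\mathrm E(a-\mathbf b\mid\mathbf a=a)\in\mathbb R^L$. In every admissible model,*

$$\mathrm E|q_{\mathbf a}|^2\le CH/\sigma^2,\qquad \mathrm E\,d_{\mathbf{ab}}\le CH.$$

**Proof.** Since $\pi_b\le1$, for all $a$, $b$, and $y$ we have

$$p(m_a-m_b)\le\langle y,a-b\rangle+\beta^{-1}\big(\ln(1/\pi_a)+6H\big).\tag{8}$$

Moreover, $\mathrm P[\pi_{\mathbf a}<e^{-z}/N]\le e^{-z}$, so $\mathrm E\ln^2\pi_{\mathbf a}\le CH^2$. By (6), $\mathrm E\max_aY_a^2\le C\ell_*H$. Hence

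$$\mathrm E\,d_{\mathbf{ab}}^2\le C\ell_*H.\tag{9}$$

Fix $a$, and write $q=q_a$, $u=u_a=\mathrm E(y\mid\mathbf a=a)$, and $P_a=\mathrm E\,\pi_a$. Because the error vectors are binary, $a_x-b_x$ does not change sign as $b$ varies. Therefore

$$\mathrm E\big(|a_x-\mathbf b_x|\ \big|\ \mathbf a=a\big)=|q_x|.\tag{10}$$

Apply (7) to $F=\pi_a$ and divide by $P_a$. By (4) and (10),

$$\left|\frac{u_x-u_{x'}}{\kappa\beta\sigma^2}-(q_x-q_{x'})\right|\le\frac{|q_x|+|q_{x'}|}4.$$

Average over $x'$, recalling that $u\in E_0$. With $\bar q=L^{-1}\sum_xq_x$, this gives

$$\left|\frac{u_x}{\kappa\beta\sigma^2}-(q_x-\bar q)\right|\le\frac{|q_x|+|q|/\sqrt L}4.$$

The vector of right-hand sides has norm at most $|q|/2$, and $\|q\|_\infty\le1$. It follows that

$$|q|\le C|u|/\sigma^2+2\sqrt L\,|\bar q|,\qquad\|u\|_\infty\le\sigma^2.\tag{11}$$

We may thus use (5) with $c=u/(6\sigma^2)$. Jensen's inequality yields $\langle u,c\rangle\le\ln(1/P_a)+3\sigma^2|c|^2$, that is, $|u|^2\le12\sigma^2\ln(1/P_a)$. Consequently,

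$$\mathrm E|u_{\mathbf a}|^2\le12\sigma^2H.$$

Next, $L\bar q=\mathrm E(m_a-m_{\mathbf b}\mid\mathbf a=a)$. By (9), the mean of $L\bar q^{\,2}$ is at most $C\ell_*H/(p^2L)\le CH/p$. Since $\sigma^2\le2p$, the first assertion follows from (11).

Now take the expectation of (8) given $\mathbf a=a$, keeping $b$ fixed. We get a nonrandom inequality for each pair $a,b$:

$$p(m_a-m_b)_+\le\sum_x|u_{a,x}|\,|a_x-b_x|+\beta^{-1}\big(\mathrm E(\ln(1/\pi_a)\mid\mathbf a=a)+6H\big).$$

Average it over the symmetric law of $(\mathbf a,\mathbf b)$. By (10) and the Cauchy–Schwarz inequality,

$$\tfrac12\mathrm E\,d_{\mathbf{ab}}\le\big(\mathrm E|u_{\mathbf a}|^2\;\mathrm E|q_{\mathbf a}|^2\big)^{1/2}+CH\le C'H.\qquad∎$$

We prove (1) and (2) together. For functions of $\tau\in\mathbb R$, let $\|\cdot\|$ and $\Lambda$ denote either

(i) the norm of $L^1[-\ell,\ell]$ and $\Lambda=H$; or

(ii) the supremum norm and $\Lambda=H\lambda$, where $\lambda=\sqrt{H/(\nu_*\ell_*)}$ is assumed to be at most 1.

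In both cases the constant function $1/\ell$ has norm at most $2\Lambda$.

**Lemma 3.** *Let $W_{ab}=200(d_{ab}+H)$ and $R(\tau)=\mathrm P[|Y_{\mathbf a}-\tau|\le W_{\mathbf{ab}}]$. In every admissible model, $\|R\|\le C\Lambda$.*

**Proof.** In case (i), $\|R\|\le2\mathrm E\,W_{\mathbf{ab}}\le CH$ by Lemma 2.

Consider case (ii). Let $M_a$ be the smaller of the sets $\{x:a_x=1\}$ and $\{x:a_x=0\}$, so that $|M_a|\ge\nu_*L$. Call a pair $(a,b)$ close if $\rho(a,b)\le|M_a|/2$. We have

$$\rho(a,b)\le2\sum_{x\in M_a}|a_x-b_x|+|m_a-m_b|.$$

By Markov's inequality, (10), and Lemma 2, the probability that $(\mathbf a,\mathbf b)$ is not close is at most

$$\frac{4\,\mathrm E|q_{\mathbf a}|}{\sqrt{\nu_*L}}+\frac{2\,\mathrm E\,d_{\mathbf{ab}}}{\nu_*\ell}\le C\lambda.$$

For a close pair, each of the sets $I_1=\{x:a_x=b_x=1\}$ and $I_0=\{x:a_x=b_x=0\}$ has at least $\nu_*L/2$ elements. If $w=\mathbf 1_x-\mathbf 1_{x'}$ with $x\in I_1$ and $x'\in I_0$, then $\langle w,a\rangle=\langle w,b\rangle=1$. This is the largest possible value on binary vectors, so $\partial_w(\pi_a\pi_b)\ge0$ by (4).

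Choose a smooth nondecreasing $\phi$ with bounded derivative such that $0\le\phi\le3W_{ab}$ and $\phi'(z)\ge1$ for $|z-\tau|\le W_{ab}+3$. Apply (7) to $F=\phi(Y_a)\pi_a\pi_b$ and average over the swap vectors just described. Denoting their mean by $w_{ab}$ and using (4), we get

$$\tfrac34\kappa\sigma^2\,\mathrm E\big([|Y_a-\tau|\le W_{ab}]\,\pi_a\pi_b\big)\le3W_{ab}\,\mathrm E\big(|\langle y,w_{ab}\rangle|\,\pi_a\pi_b\big).$$

Let $Z$ be the maximum of $|\langle y,w_{ab}\rangle|/\sigma^2$ over close pairs. Summation gives

$$R(\tau)\le C\lambda+C\,\mathrm E(W_{\mathbf{ab}}Z).$$

Since $|w_{ab}|^2\le4/(\nu_*L)$ and $\|w_{ab}\|_\infty\le2/(\nu_*L)$, inequality (6) yields $\mathrm P[Z>C_1z\lambda]\le2e^{-(z-2)H}$ for $z\ge1$ and an absolute constant $C_1$. Hence $\mathrm E(Z-3C_1\lambda)_+\le C\lambda/\ell$. As $W_{ab}\le C\ell$ and $\mathrm E\,W_{\mathbf{ab}}\le CH$, we conclude that $\mathrm E(W_{\mathbf{ab}}Z)\le CH\lambda$. ∎

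**Gaussian cells.** Let $\gamma$ be the standard Gaussian measure on a Euclidean space, $\varphi$ its density, and $\|\cdot\|_{\rm tr}$ the trace norm. Related matrix estimates appear in [7, 9], and the thickening of facets goes back to [14]. We need a form that can be summed over an arbitrary collection of cells.

**Lemma 4.** *Let $h\ge1$, let $K$ be an intersection of at most $e^h$ half-spaces, and put $\mathcal M_K=\int_K(zz^{\mathsf T}-I)\,d\gamma$. Then*

$$\|\mathcal M_K\|_{\rm tr}\le Ch\,\gamma\big((1+1/h)K\big)+Ce^{-h}.$$

**Proof.** For a convex set $B$ of full dimension or codimension one, let $\gamma(B)$ be the corresponding volume or surface integral of $\varphi$, and let $z_B$ be the barycenter for this weight. By Jensen's inequality,

$$\gamma(B+z)\ge\gamma(B)\exp\big(-\langle z,z_B\rangle-|z|^2/2\big).\tag{12}$$

Taking $z=-z_B$ gives $|z_B|^2\le2\ln(1/\gamma(B))$.

Assume $\gamma(K)>0$, and let $\Sigma$ be the covariance of $\gamma$ conditioned on $K$. Since $K$ is convex, $\Sigma\preceq I$ by the Brascamp–Lieb inequality [15]. Therefore

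$$\|\mathcal M_K\|_{\rm tr}\le\gamma(K)|z_K|^2+\gamma(K)\operatorname{tr}(I-\Sigma).$$

The operator $I-\Sigma$ vanishes on the orthogonal complement of the facet normals, so its trace is at most $e^h$. This proves the lemma when $\gamma(K)<e^{-4h}$.

Otherwise, $|z_K|^2\le8h$. Let $F_i$ be the facets, $z_i$ their barycenters, and $r_i\le|z_i-z_K|$ the distances from $z_K$ to their hyperplanes. The divergence theorem for the field $(z-z_K)\varphi(z)$ gives

$$\gamma(K)\operatorname{tr}(I-\Sigma)=\sum_ir_i\gamma(F_i).$$

The facets with $\gamma(F_i)<e^{-4h}$ contribute at most $C\sqrt h\,e^{-3h}$. Call the others large; they satisfy $|z_i|^2\le8h$.

Let $K^s$ and $F_i^s$ be the images of $K$ and $F_i$ under the dilation with center $z_K$ and ratio $1+s$. By convexity, $F_i^s\supseteq F_i+s(z_i-z_K)$. Thus (12) shows that $\gamma(F_i)\le C\gamma(F_i^s)$ for large facets and $0\le s\le1/h$. Consequently,

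$$\gamma(K^{1/h})=\gamma(K)+\int_0^{1/h}\sum_ir_i\gamma(F_i^s)\,ds\ \ge\ \gamma(K)+\frac1{Ch}\sum_{\text{large }F_i}r_i\gamma(F_i).$$

Hence $\|\mathcal M_K\|_{\rm tr}\le Ch\gamma(K^{1/h})+Ce^{-h}$. Finally, $(1+1/h)K=K^{1/h}+z_K/h$, and the barycenter of $K^{1/h}$ has squared norm at most $8h$. By (12), $\gamma(K^{1/h})\le C\gamma((1+1/h)K)$. ∎

**Interpolation.** Let $U,U'$ be independent variables with distribution function $\psi(z)=1/(1+e^{-z})$, independent of everything else. For the weights with $\omega=0$, define

$$f_\tau(y)=\sum_a\pi_a(y)\,\psi(Y_a-\tau)=\mathrm P[Y_{\mathbf a}-U\ge\tau\mid y].$$

For these weights, outside an event of probability $3/\ell$,

$$|U|\le H,\qquad\pi_{\mathbf a}\ge e^{-H},\qquad\text{and hence}\quad S_{\mathbf a}\ge\max_bS_b-60H.\tag{13}$$

**Lemma 5.** $\|\mathrm Ef_\tau(\eta)-\mathrm Ef_\tau(\sigma g)\|\le CH\Lambda\ln\ell$.

**Proof.** Write $f=f_\tau$, $y_t=\sqrt{1-t}\,\eta+\sqrt t\,\sigma g$, and $v'_w=\sqrt{1-t}\,v_w$. Let $w$ range over the swap vectors, one for each unordered pair of objects. Then $L^{-1}\sum_www^{\mathsf T}$ is the orthogonal projection onto $E_0$. Lemma 1 and Gaussian integration by parts give

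$$\begin{aligned}\frac d{dt}\mathrm Ef(y_t)&=\frac{\sigma^2}{2L}\sum_w\mathrm E\big(\partial_w^2f(y_t)-\partial_w^2f(y_t+v'_w)\big)\\&=\frac1{2tL}\sum_w\mathrm E\Big(\big(\langle g,w\rangle^2-|w|^2\big)\big(f(y_t)-f(y_t+v'_w)\big)\Big).\end{aligned}\tag{14}$$

Since $|\partial_w^2f|\le C$, the first expression is at most $C\ell$ in absolute value. The interval $t\le\ell^{-2}$ therefore contributes at most $C/\ell$.

For a short vector $v$, put $\theta_a=e^{\beta\langle v,a\rangle}-1$, so that $|\theta_a|\le1/10$. Then

$$f(y+v)-f(y)=\frac{\sum_{a,b}\pi_a\pi_b(1+\theta_a)\big(\psi(Y_a+\langle v,a\rangle-\tau)-\psi(Y_b-\tau)\big)}{1+\sum_b\pi_b\theta_b}.$$

The ratio $\xi_a=\psi'(U+\langle v,a\rangle)/\psi'(U)$ is at most $e^3$, has mean 1, and satisfies $\mathrm E\,\xi_a[U\le z]=\psi(z+\langle v,a\rangle)$. Put

$$s=[Y_{\mathbf a}-U\ge\tau],\qquad s'=[Y_{\mathbf b}-U'\ge\tau].$$

Expanding the reciprocal of the denominator in a geometric series, with further independent draws $\mathbf b_1,\mathbf b_2,\dots$, we obtain

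$$f(y+v)-f(y)=\sum_{j\ge0}\mathrm E\big(\chi_j(s-s')\mid y\big),\qquad\chi_j=(1+\theta_{\mathbf a})\,\xi_{\mathbf a}\prod_{i=1}^j(-\theta_{\mathbf b_i}).\tag{15}$$

Here $|\chi_j|\le C10^{-j}$, and $\chi_j$ depends only on $v$, $U$, and the algorithms drawn.

Substitute (15) into (14) and consider the $j$th term. Realize each of its $j+2$ draws as the maximizer of $\beta S_a+\zeta_a$, with its own independent standard Gumbel variables $\zeta_a$. Condition on $\eta$, all $v_w$, $U$, $U'$, and the Gumbel variables. Up to a null set, the space of $g$ splits into at most $4N^{j+2}$ polyhedra on which the draws, $s$, and $s'$ are constant. Each is defined by at most $(j+2)N+2$ inequalities.

On each such cell $K$, the coefficient $\chi_j$ is constant for every $w$. The spectral decomposition of $\mathcal M_K$ shows that

$$L^{-1}\sum_w|w^{\mathsf T}\mathcal M_Kw|\le\|\mathcal M_K\|_{\rm tr}.$$

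Thus the conditional $j$th term is at most $Ct^{-1}10^{-j}\sum_K\|\mathcal M_K\|_{\rm tr}$ in absolute value, where the sum is over the cells with $s\ne s'$.

Apply Lemma 4 with $h_j=(j+3)H$. The terms $Ce^{-h_j}$ sum to at most $C/\ell$. The sum of $\gamma((1+1/h_j)K)$ is the conditional probability of $s\ne s'$ when $g$ is replaced by $g/(1+1/h_j)$. After averaging, it becomes the probability of $s\ne s'$ in an admissible model. Denote the function of Lemma 3 for that model by $R_{t,j}$.

If $s\ne s'$, then $\tau$ lies between $Y_{\mathbf a}-U$ and $Y_{\mathbf b}-U'$. If (13) holds for both draws, this implies $|Y_{\mathbf a}-\tau|\le d_{\mathbf{ab}}+61H$. The probability in question is therefore at most $R_{t,j}(\tau)+6/\ell$, and

$$\left|\frac d{dt}\mathrm Ef_\tau(y_t)\right|\le\frac{CH}t\sum_{j\ge0}(j+3)10^{-j}\left(R_{t,j}(\tau)+\frac1\ell\right).$$

Take norms, apply Lemma 3, and integrate over $\ell^{-2}\le t\le1$. ∎

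**Lemma 6.** *Let $y=\eta$ or $y=\sigma g$, and let $\hat a$ be any random algorithm with $S_{\hat a}\ge\max_bS_b-H$. Then*

$$\|\mathrm P[Y_{\hat a}\ge\tau]-\mathrm Ef_\tau(y)\|\le CH\Lambda\ln\ell.$$

**Proof.** Draw $\mathbf a$ with $\omega=0$, independently of $\hat a$ given $y$. Suppose that (13) holds and $[Y_{\hat a}\ge\tau]\ne[Y_{\mathbf a}-U\ge\tau]$. Then

$$|Y_{\mathbf a}-\tau|\le d_{\mathbf a\hat a}+61H.$$

The case $d_{\mathbf a\hat a}<H$ has probability at most $R(\tau)$. Otherwise, for one of the $O(\ln\ell)$ numbers $J=H,2H,4H,\dots$ not exceeding $\ell$, the algorithm $a=\mathbf a$ satisfies

$$\pi_a\ge e^{-H},\qquad J\le d_{a\hat a}<2J,\qquad|Y_a-\tau|\le63J.\tag{16}$$

Fix $J$, and divide $A$ into six classes according to the residue of $\lfloor2pm_b/J\rfloor$ modulo 6. For a class $B$ and $|z|\le3H$, let $\pi^{B,z}$ be the weights with $\omega_b=z[b\in B]$. Let $R_{B,z}$ be the corresponding function of Lemma 3.

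Condition on $y$ and $\hat a$. Let $B$ be the class of $\hat a$, and let $a$ satisfy (16). Each $b\in B$ has either $d_{b\hat a}<J/2$ or $d_{b\hat a}>5J/2$. In both cases $d_{ab}>J/2$. Thus $a\notin B$, and $|Y_a-\tau|\le W_{ab}$ for all $b\in B$.

We also have $\pi(B)\ge\pi_{\hat a}\ge e^{-2H}$ and $1-\pi(B)\ge\pi_a\ge e^{-H}$. Passing to $\pi^{B,z}$ adds $z$ to the logarithm of the odds of $B$. Hence $\pi^{B,z}(B)\in[1/4,3/4]$ on a subinterval of $[-3H,3H]$ of length 2. On that subinterval,

$$\pi^{B,z}_a=\pi_a\,\frac{1-\pi^{B,z}(B)}{1-\pi(B)}\ge\frac{\pi_a}4.$$

It follows that

$$\pi_a\le8\int_{-3H}^{3H}\sum_{b\in B}\pi_a^{B,z}\pi_b^{B,z}\,[|Y_a-\tau|\le W_{ab}]\,dz.$$

Sum over all $a$ satisfying (16), enlarge the right-hand side by summing over all six classes, and take expectations. The probability of (16) is then at most $8\sum_B\int_{-3H}^{3H}R_{B,z}(\tau)\,dz$. By Lemma 3, this function has norm at most $CH\Lambda$. Summation over $J$ completes the proof. ∎

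**Proof of Theorem 1.** If $H>\nu_*\ell_*$, then (2) is trivial. If $H>\ell_*/2$, then (1) holds because its left-hand side is at most

$$1+\mathrm E\max_a|G_a|/\ell_*\le1+C\sqrt{H/\ell_*}.$$

In the remaining cases, Lemmas 5 and 6 give

$$\|Q_{\tau/\ell_*}-\widetilde Q_{\tau/\ell_*}\|\le CH\Lambda\ln\ell.$$

For norm (ii), this is (2). For norm (i), it remains to account for $|\tau|>\ell$. Since $|\langle\eta,a\rangle|\le\ell$ and $\operatorname{Var}G_a\le\ell_*/2$, the integral over this region is at most

$$\mathrm E\big(\max_a|G_a|-\ell\big)_+\le2Ne^{\ell_*/4-\ell}\le2.$$

The substitution $\tau=\varepsilon\ell_*$ yields (1). ∎

**Proof of Corollary 2.** Call $(a_x)_{a\in A}$ the type of the object $x$. Take general samples containing only types of positive probability, with frequencies tending to these probabilities as $k\to\infty$. The sequence of types in a randomly ordered training set converges in total variation to an independent sequence. Any dependence of $\mu$ on more than the types can be treated as randomization.

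The Gaussian vectors also converge in law. In the limit, two algorithms either have almost surely equal losses, and may be identified, or tie with probability zero. Thus both laws of overfitting converge weakly. Both distances in Theorem 1 are lower semicontinuous under weak convergence. ∎

**Sets with equal splitting and similarity.** The construction for Theorem 2 makes two groups of algorithms compete. Their values of $Y_a$ differ by an amount of order $h^2$, but their minimal training errors differ only by an amount of order $h$. A modification invisible to splitting and similarity then decides which group wins.

**Proof of Theorem 2.** Constants now depend on $p$. Replacing $h$ by $\lfloor h/8\rfloor$, we may assume that $h$ is an integer and allow $e^{8h}$ algorithms. We use a small parameter $\theta>0$ and take $h$ large in terms of $\theta$. The notation $Z=O_P(t)$ means that $Z/t$ is bounded in probability, uniformly in these parameters. Bounded functions of the partition on disjoint groups of at most eight objects have covariance $O(1/L)$. A sum of $r$ such functions therefore has variance $O(r)$.

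*Two small matrices.* For $s\in\{3,4\}$, consider the two $s\times2^{s-1}$ matrices whose columns are all the binary vectors of even weight and of odd weight, respectively. In both, every row has weight $2^{s-2}$, and distinct rows are at distance $2^{s-2}$. Retain each column independently with probability $p$, and compute the expected minimal row sum.

For $s=3$, it equals $3p-(1-(1-p)^3)$ for the even matrix and $p+p^3$ for the odd one. These differ unless $p=1/2$.

For $p=1/2$, take $s=4$. In the odd matrix, a row sum is the number of retained columns of weight 3 plus a variable taking the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. These four variables are independent, so the expected minimum is

$$2-\big(1-(3/4)^4\big)+(1/4)^4=169/128.$$

In the even matrix, each row contains the all-ones column and one column from each of three complementary pairs, subject to one parity constraint. The expected minimum is

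$$\tfrac12+\tfrac34+\tfrac1{16}=168/128.$$

Thus, for each $p$, we can name the two matrices $M'$ and $M''$ so that the expected differences between the first and the minimal row sum satisfy $\Gamma'>\Gamma''$.

*Random clouds.* Let a block $B$ consist of $r$ pairs of objects. A cloud of size $M$ on $B$ is a list of $M$ independent error vectors, each making an error on one uniformly chosen object of every pair. Write the minimal number of training errors in the cloud as $|X\cap B|/2-V$.

Let $D$ be the number of pairs separated by the partition. Given $X$, the variable $2V$ is the maximum of $M$ independent copies of a sum $T_D$ of $D$ random signs. By Cramér's theorem for symmetric signs [16, Chapter VIII], for large $D$ and $0\le z\le D^{1/4}$ the ratio

$$\mathrm P[T_D\ge z\sqrt D]\big/(1-\Phi(z))$$

lies between two positive constants, where $\Phi$ is the standard normal distribution function. Define $z_M$ by $1-\Phi(z_M)=1/M$, so that $z_M\sim\sqrt{2\ln M}$. We have $\mathrm ED\asymp r$ and $\sqrt D=\sqrt{\mathrm ED}+O_P(1)$. Applying the tail estimate at $z_M\pm t/z_M$, we obtain, when $\ln M\asymp h$ and $r/h^2$ is large,

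$$V=\bar V+O_P\big(\sqrt{r/h}\big),\qquad\bar V=\tfrac12z_M\sqrt{\mathrm ED}.\tag{17}$$

The sub-Gaussian maximal inequality also gives $\mathrm EV^2\le Crh$.

*The sets.* Choose four disjoint blocks in $\mathbb X$.

1. $B_1$ consists of $\lfloor\theta^2h^3\rfloor$ pairs and carries two clouds, of sizes $16^h$ and $2^h$, with variables $V_1$ and $V_2$. Put $J=\bar V_1-\bar V_2\asymp\theta h^2$.
2. $B_2$ consists of $h$ groups of $2^{s-1}$ objects.
3. $B_3$ consists of $\lfloor p^{-1}(J+h(\Gamma'+\Gamma'')/2)\rfloor$ objects.
4. $B_4$ consists of all the remaining objects, except possibly one, arranged in pairs. It carries a third cloud, of size $16^h$, with variable $V_3$.

An algorithm of the first kind combines any vector of the first cloud, any row of $M'$ on each group of $B_2$, errors on all of $B_3$, and any vector of the third cloud. An algorithm of the second kind combines any vector of the second cloud, the first row of $M'$ on each group, no errors on $B_3$, and any vector of the third cloud. No algorithm makes an error on the leftover object.

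Let $A'$ consist of all these algorithms, and obtain $A''$ by replacing $M'$ with $M''$. The two sets have equal splitting and similarity, and repeated vectors can be deleted from both simultaneously. Their size is at most $2^{10h+1}\le e^{8h}$. The first three blocks occupy $O(\ell^{3/4})$ objects, so $\nu_*\ge1/3$.

*Comparison.* Probabilities now refer to both $X$ and the clouds. By (17) and the choice of $|B_3|$, the minimal training error of the second kind minus that of the first kind equals

$$\pm\tfrac12h(\Gamma'-\Gamma'')+O_P\big(\sqrt\theta\,h\big),$$

with the plus sign in $A'$ and the minus sign in $A''$. Hence, with probability tending to 1 as $\theta\to0$, all minimizers in $A'$ are of the first kind and all minimizers in $A''$ are of the second kind.

Let $Y'$ be the smallest value of $pm_a-n(a,X)$ over the minimizers in $A'$, and let $Y''$ be the largest over the minimizers in $A''$. For a minimizer of kind $i$, this value is $V_i+V_3$ plus a remainder with $L^2$ norm $O(h)$. Indeed, $|B_2|=O(h)$, and the complement of $B_1\cup B_4$ has $O(h^2)$ objects. In particular,

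$$\mathrm E(Y'-Y'')^2\le C_2^2J^2,$$

where $C_2$ depends only on $p$.

Put $y_0=\bar V_2+\bar V_3\asymp\sqrt{\ell h}$. Given $\vartheta>0$, choose $\theta$ small and then $h_0$ large. By (17), with probability at least $1-\vartheta$,

$$|Y'-Y''-J|\le J/8,\qquad|Y''-y_0|\le J/8+C_\vartheta\sqrt{\ell/h}.\tag{18}$$

Let $\Theta$ be the interval with center $y_0$ and radius $2J+C_\vartheta\sqrt{\ell/h}$. For large $h_0$ it lies in $(0,\ell_*)$, and on the event (18) it contains both $Y'$ and $Y''$. The nearest-point projection onto $\Theta$ is 1-Lipschitz. By the Cauchy–Schwarz inequality,

$$\int_\Theta\big(\mathrm P[Y'\ge\tau]-\mathrm P[Y''\ge\tau]\big)\,d\tau\ge\tfrac78(1-\vartheta)J-C_2\sqrt\vartheta\,J\ge J/2$$

for a sufficiently small fixed $\vartheta$. This holds on average over the clouds, and hence for some choice of them. For that choice and any empirical risk minimization methods,

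$$\int_\Theta\big(Q'_{\tau/\ell_*}-Q''_{\tau/\ell_*}\big)\,d\tau\ge J/2.$$

Division by $\ell_*$ gives the first inequality in (3), and division by the length of $\Theta$ gives the second.

Finally, suppose that $h/\ell^{1/5}\to\infty$. For each fixed $\vartheta$, eventually $C_\vartheta\sqrt{\ell/h}\le J/8$. Then (18) implies $Y''<y_0+J/2<Y'$. For some choice of the clouds, it follows that $Q'_\varepsilon-Q''_\varepsilon\ge1-2\vartheta$ at $\varepsilon=(y_0+J/2)/\ell_*$. It remains to let $\vartheta$ tend to zero sufficiently slowly. ∎

Corollary 1 follows from (2) and from Theorem 2 with $h=\min\{\ln N,\ell^{1/4}\}$. We do not know whether the factor $\ln\ell$ in (1) and (2) can be removed.
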